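# THE VALUE OF A THIRD MEMORY STATE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

ABSTRACT: Monte and Said (2014) determine the best symmetric and monotone three-state memory for tracking a symmetric binary Markov chain through symmetric noise. This paper gives a short proof of their theorem for all parameter values in their model. Two balance equations reduce the problem to minimizing a product of two simple factors, and elementary inequalities locate the minimum. Their other three theorems are also proved, the last with a clarification of its statement.

KEYWORDS: Bounded memory, Hidden Markov model, Finite automata, Balance equations.

JEL CLASSIFICATION: C61, D81, D83.

## 1. INTRODUCTION

This paper gives a short proof of the central theorem of Monte and Said (2014), their classification of optimal symmetric and monotone three-state memories. That theorem underlies their finding that an extra memory state can be worthless even when the bound on memory binds.[1]

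To fix ideas, think of a commuter who chooses each day between two roads. One is more reliable than the other, but they occasionally trade places, and she observes only whether she arrives on time. With two memory states she can remember which road she favors. With three she can also be undecided. Should a late arrival reverse her opinion, leave her undecided, or sometimes be ignored? Monte and Said show that each response is best in its own region of parameters.

Their proof solves for the joint stationary distribution of the memory and the world, which gives the payoff as a rational function of three transition probabilities. They then sign a partial derivative, establish convexity along an edge through a second derivative, rule out interior solutions to a pair of first-order conditions, and compare the remaining candidates. I know of no other proof.

The proof here needs none of these steps. It uses two facts about a steady state: flows into and out of the middle memory state are equal, and the accuracy gained from signals equals the accuracy lost to changes in the world. These give the payoff in terms of a factored loss (Lemma 1). The sign of one term in that loss decides whether the memory should ever jump between its extremes, and what remains is the arithmetic-geometric mean inequality. Lemma 1 and the short proof of Theorem 3 in the appendix make up the whole argument, which uses only textbook facts about finite Markov chains.

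The same lemma yields the two-state theorem, and the same method evaluates the four-state memory needed for the nonmonotonicity theorem. For completeness I also prove Monte and Said's first theorem, which says when two states match an unconstrained Bayesian. That proof shortens their argument but keeps its idea of confining beliefs to an interval.[2] The theorems are theirs and keep their numbering. Equating expectations before and after one step of a stationary process is a standard device, familiar from Kingman (1962) in queueing theory. The contribution of this paper is the factorization that it produces here and the resulting proof.

[1] Monte and Said (2010) is a precursor of that paper. Optimal finite memory in an unchanging world is studied by Hellman and Cover (1970) and Wilson (2014). For changing environments, see also Tsetlin (1961); Kalai and Solan (2003); and Chatterjee, Guryev, and Hu (2022).

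[2] The threshold in that theorem is also known in the filtering literature. See Ordentlich and Weissman (2006); Bechhoefer (2015); and Lathouwers and Bechhoefer (2017).

## 2. MODEL

The model is that of Monte and Said, with "high" and "low" coded as $+1$ and $-1$. The state of the world $\omega_t\in\{-1,1\}$ has an arbitrary initial distribution and changes sign between periods with probability $\alpha\in(0,\frac12)$. In period $t$ the agent chooses an action $a_t\in\{-1,1\}$ and then sees a signal $s_t\in\{-1,1\}$, which equals $\omega_t$ with probability $\gamma\in(\frac12,1)$. The sign changes and signal errors are independent of one another and of $\omega_1$. The agent earns $\pi_t=(1+a_ts_t)/2$, so seeing the signal is the same as seeing the payoff. She maximizes

$$U=\mathbb E\left[\lim_{T\to\infty}\frac1T\sum_{t=1}^T\pi_t\right],$$

with the upper limit used if the limit does not exist. Write

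$$\lambda:=1-2\alpha,\qquad \theta:=2\gamma-1,\qquad \kappa:=(1-2\alpha)\gamma(1-\gamma)=\frac{\lambda(1-\theta^2)}4 .$$

Then $\mathbb E[\omega_{t+1}\mid\omega_t]=\lambda\omega_t$ and $\mathbb E[s_t\mid\omega_t]=\theta\omega_t$.

The benchmark throughout is the *last-signal rule* $a_{t+1}=s_t$, which needs two memory states. Since $\mathbb E[s_ts_{t+1}]=\lambda\theta^2$, it earns

$$U_2:=\frac{1+\lambda\theta^2}2 .$$

## 3. TWO STATES FOR UNSTABLE ENVIRONMENTS

The result of this section is not used later.

**THEOREM 1.** *If $\alpha\ge\gamma(1-\gamma)$, then no strategy, however much it remembers, earns more than the last-signal rule.*

PROOF. Let $b_t:=\mathbb E[\omega_t\mid s_1,\dots,s_{t-1}]$. By Bayes' rule,

$$b_{t+1}=\lambda\,\frac{b_t+\theta s_t}{1+\theta s_tb_t}=s_tf(s_tb_t),\qquad\text{where } f(b):=\lambda\,\frac{b+\theta}{1+\theta b}.$$

The update is nondecreasing in each of $b_t$ and $s_t$ and changes sign when both do, so $|b_{t+1}|\le f(|b_t|)$. The hypothesis is equivalent to $2\lambda\le1+\theta^2$, that is, to $f(\theta)\le\theta$. Also $f'(b)=\lambda(1-\theta^2)/(1+\theta b)^2$ is positive, and is at most $\lambda$ for $b\ge0$. Induction gives $|b_t|\le\theta+\lambda^{t-1}$. Hence, along every sequence of signals,

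$$\liminf_{t\to\infty}s_tb_{t+1}=\liminf_{t\to\infty}f(s_tb_t)\ge f(-\theta)=0 .$$

Given the past, the expected gain in period $t+1$ from choosing $-s_t$ instead of $s_t$ is $-\theta s_tb_{t+1}$, whose positive part therefore tends to zero. By the strong law for bounded martingale differences, the average realized gain of any strategy over the last-signal rule has upper limit at most zero almost surely. □

## 4. BOUNDED MEMORY

**DEFINITION.** *A* memory system *consists of a finite ordered set of memory states, an initial distribution, an action rule $a_t=a(m_t)$, and a transition rule that draws $m_{t+1}$ from a distribution depending only on $(m_t,s_t)$. It is* monotone *if the memory never moves down after the signal $+1$ or up after the signal $-1$. It is* symmetric *if the transition rule is unchanged when the order of the states and the sign of the signal are both reversed.*

Under any memory system, $(m_t,\omega_t)$ is a finite Markov chain. The time averages of its distributions therefore converge to a stationary distribution, which I call the *steady state*. It may depend on the initial distribution. Let $(m,\omega)$ be drawn from the steady state, let $s$ be the current signal, and let $(m',\omega')$ be next period's pair. For any functions $g$ and $h$,

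$$\mathbb E[g(m,\omega)s]=\theta\,\mathbb E[g(m,\omega)\omega],\qquad \mathbb E[h(m)\omega]=\mathbb E[h(m')\omega']=\lambda\,\mathbb E[h(m')\omega].\tag{1}$$

By the ergodic theorem for finite chains, the payoff satisfies[3]

$$2U-1=\mathbb E[a(m)s]=\theta\,\mathbb E[a(m)\omega].\tag{2}$$

[3] In their stationarity equations, Monte and Said pair $\omega$ with the updated memory $m'$. By (1), this divides $2U-1$ by the constant $\lambda$, so both conventions rank memory systems identically.

Label the states of a symmetric and monotone three-state memory $-1,0,1$. Its transition rule is described by three probabilities $p,q,r$, with $p+q\le1$:

- In an extreme state, a confirming signal leaves the memory unchanged.
- In an extreme state, a contradicting signal moves it to the middle with probability $p$ and to the other extreme with probability $q$. Otherwise it stays.
- In the middle state, it moves to $s$ with probability $r$. Otherwise it stays.

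In Monte and Said's notation, $(p,q,r)=(\varphi^H_{1,2},\varphi^H_{1,3},\varphi^H_{2,3})$. If $p+q=0$, the memory moves at most once, so the action is eventually constant and $U=\frac12<U_2$. For $p+q>0$, define the *loss*

$$F(p,q):=(2+p)\,\frac{\alpha+\kappa(p+2q)}{p+q}=(2+p)\left(2\kappa+\frac{\alpha-\kappa p}{p+q}\right).\tag{3}$$

**LEMMA 1.** *Fix $(p,q,r)$ with $p+q>0$ and any initial distribution, and let $z:=\Pr(m=0)$ in the steady state. Every action rule with $a(\pm1)=\pm1$ is optimal, and its payoff satisfies*

$$2U-1=\frac{\lambda\theta^2}{\lambda\theta^2+F(p,q)}\,\bigl(1-(1-r)z\bigr).\tag{4}$$

PROOF. Let $c:=\mathbb E[m'\omega]$ measure the accuracy of the updated memory, so that $\mathbb E[m\omega]=\lambda c$ by (1). The indicator of a contradicting signal is $I:=(m^2-ms)/2$. Put $u:=\mathbb E[I]$. Since $\mathbb E[m^2]=1-z$ and $s^2=\omega^2=1$, (1) gives

$$2u=1-z-\lambda\theta c,\qquad \mathbb E[\omega sI]=\frac{\theta(1-z)-\lambda c}2=\theta u-2\kappa c.\tag{5}$$

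*Balance of flows.* The middle state is entered as often as it is left, so

$$pu=rz.\tag{6}$$

*Balance of accuracy.* Given $(m,\omega,s)$, the expected step $m'-m$ is $s\bigl((p+2q)I+r\mathbf 1_{\{m=0\}}\bigr)$. Multiply by $\omega$ and take expectations, using (1) and (5):

$$2\alpha c=c-\lambda c=(p+2q)(\theta u-2\kappa c)+\theta rz .$$

Replacing $rz$ by $pu$ gives

$$\bigl(\alpha+\kappa(p+2q)\bigr)c=\theta(p+q)u.\tag{7}$$

Thus $c\ge0$ and $(2+p)u=F(p,q)\,c/\theta$. By (5) and (6),

$$1-(1-r)z=\lambda\theta c+(2+p)u=\bigl(\lambda\theta^2+F(p,q)\bigr)\frac c\theta.\tag{8}$$

*Actions.* Either value of $\omega'$ can accompany any memory transition, so each recurrent class has the form $N\times\{-1,1\}$. Because $p+q>0$, the set $N$ contains the middle state or both extremes. The class therefore meets its mirror image under $(m,\omega)\mapsto(-m,-\omega)$. The mirror image is also a recurrent class, so the two coincide. The unique stationary distribution of each class is thus invariant under this map, and so is the steady state. Hence (2) gives

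$$2U-1=\theta\,\mathbb E\left[\frac{a(m)-a(-m)}2\,\omega\right]=\frac{a(1)-a(-1)}2\,\lambda\theta c .$$

Since $c\ge0$, this is largest when $a(\pm1)=\pm1$. Substituting for $c$ from (8) yields (4). □

The last factor in (4) is at most one, and equals one when $r=1$. So the agent can do no better than to set $r=1$ and minimize $F$. The last-signal rule corresponds to $(p,q)=(0,1)$, with loss $F(0,1)=2\alpha+4\kappa=1-\lambda\theta^2$.

**THEOREM 2.** *For all $\alpha\in(0,\frac12)$ and $\gamma\in(\frac12,1)$, the last-signal rule is optimal among symmetric and monotone two-state memory systems, and no other transition rule in this class is optimal.*

PROOF. See the appendix. □

The main theorem follows.

**THEOREM 3.** *For all $\alpha\in(0,\frac12)$ and $\gamma\in(\frac12,1)$, an optimal symmetric and monotone three-state memory system is obtained by taking $a(\pm1)=\pm1$ and*

*(a) $(p,q,r)=\left(\sqrt{2\alpha/\kappa},\,0,\,1\right)$ if $2\alpha<\kappa$;*

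*(b) $(p,q,r)=(1,0,1)$ if $\alpha<\kappa\le2\alpha$;*

*(c) $(p,q,r)=(0,1,1)$ if $\kappa\le\alpha$.*

*In cases (a) and (b) the optimal transition rule is unique. If $\kappa<\alpha$, every optimal system has $(p,q)=(0,1)$.*

PROOF. See the appendix. □

The three regions can be read off (3). Jumps between the extremes reduce the loss when $\kappa p<\alpha$ and increase it when $\kappa p>\alpha$. Without jumps, the loss is a constant plus $\kappa p+2\alpha/p$. The first term is the cost of reacting to noise, and the second is the cost of reacting slowly to a real change. The randomization in (a) makes the two equal.

When $\kappa<\alpha$, the middle state is best left unused, so an agent who is obliged to use it is worse off.

**DEFINITION.** *A memory system is* irreducible *if every pair $(m,\omega)$ can be reached from every other.*

**THEOREM 4.** *Let $(\alpha,\gamma)$ lie in the nonempty open set where $\alpha(1-\alpha)<\kappa<\alpha$. Among irreducible, symmetric, and monotone memory systems, the best two-state system earns $U_2$, every three-state system earns strictly less, and some four-state system earns strictly more.*

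PROOF. The set contains $(\alpha,\gamma)=(\frac1{10},\frac67)$. The last-signal rule is irreducible, so Theorem 2 gives the first claim. An irreducible three-state system has $p>0$, so Theorem 3 gives the second. Lemma 2, in the appendix, gives the third. □

Monte and Said state this result, with the same set of parameters, by comparing the *optimal* irreducible systems of each size. That wording needs a qualification. The irreducible systems $(p,q,r)=(\varepsilon,1-\varepsilon,1)$ have payoffs tending to $U_2$ as $\varepsilon\to0$, by (4). So when $\kappa<\alpha$ the three-state supremum equals $U_2$ and is not attained. The strict inequality holds for each system, as stated above, but there is no uniform gap.

## 5. CONCLUSION

Choosing a symmetric and monotone three-state memory amounts to minimizing the loss (3), which comes from two balance equations and displays the thresholds $\kappa=\alpha$ and $\kappa=2\alpha$. The argument covers reducible systems and all initial distributions together. As in Monte and Said (2014), symmetry and monotonicity are hypotheses of Theorems 2–4. Whether they can be dropped is not addressed here.

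## APPENDIX

PROOF OF THEOREM 2. A symmetric and monotone two-state system is a three-state system with $p=0$ that starts in an extreme state, so $z=0$. If $q=0$, it earns $\frac12$. Otherwise Lemma 1 applies, and $F(0,q)=4\kappa+2\alpha/q$ is uniquely minimized at $q=1$. □

PROOF OF THEOREM 3. By Lemma 1 it suffices to take $r=1$ and minimize $F$.

If $\kappa p\le\alpha$, replace $p+q$ by its upper bound $1$ in the last expression of (3):

$$F(p,q)\ge(2+p)(2\kappa+\alpha-\kappa p)=F(0,1)+p(\alpha-\kappa p)\ge F(0,1).\tag{9}$$

If $\kappa p>\alpha$, replace $p+q$ by its lower bound $p$:

$$F(p,q)\ge F(p,0)=\alpha+2\kappa+\kappa p+\frac{2\alpha}p,\tag{10}$$

with equality only if $q=0$.

Suppose $\kappa\le\alpha$. Then (9) always applies, which proves (c). If $\kappa<\alpha$, equality throughout (9) forces $p+q=1$ and $p=0$.

Suppose $\kappa>\alpha$. The function

$$\kappa p+\frac{2\alpha}p=2\sqrt{2\alpha\kappa}+\left(\sqrt{\kappa p}-\sqrt{2\alpha/p}\right)^2$$

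falls until $p=\sqrt{2\alpha/\kappa}$ and rises afterward. So $F(p,0)$ has the unique minimizer $p^*:=\min\{1,\sqrt{2\alpha/\kappa}\}$ on $(0,1]$. Moreover,

$$F(p^*,0)\le F(1,0)=3\alpha+3\kappa<2\alpha+4\kappa=F(0,1).$$

By (9) and (10), $(p^*,0)$ is the unique minimizer of $F$, which proves (a) and (b). Finally, at such an optimum $c>0$, so $u>0$ by (7) and $z>0$ by (6). Then (4) forces $r=1$. □

The last lemma concerns the four-state *counter* used by Monte and Said, which is one of the linear automata of Tsetlin (1961). It moves one step in the direction of the signal, staying put when no such step is possible. It plays $-1$ in its two lower states and $+1$ in its two upper states. It is irreducible, symmetric, and monotone.

**LEMMA 2.** *The four-state counter earns more than $U_2$ if and only if $\alpha(1-\alpha)<\kappa$.*

PROOF. In the steady state, let $a$ be the action and let $e$ be the indicator of the two end states, with primes denoting updated values. The next state is an end state exactly when $s=a$. The next action is $a$ if $e=1$, and $s$ if $e=0$. That is,

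$$e'=\frac{1+as}2,\qquad e'a'=\frac{a+s}2,\qquad a'=ea+(1-e)s .$$

Now put $c:=\mathbb E[a'\omega]$, so that $\mathbb E[a\omega]=\lambda c$ and $2U-1=\lambda\theta c$. By (1), the first two identities give $\mathbb E[e]=(1+\lambda\theta c)/2$ and $\mathbb E[ea\omega]=\lambda(\lambda c+\theta)/2$. The third then gives

$$c=\frac{\lambda(\lambda c+\theta)}2+\frac{\theta(1-\lambda\theta c)}2,\qquad\text{so}\qquad c=\frac{\theta(1+\lambda)}{2-\lambda^2+\lambda\theta^2}.$$

We have $U>U_2$ exactly when $c>\theta$, that is, when $1-\lambda^2<\lambda(1-\theta^2)$. The two sides are $4\alpha(1-\alpha)$ and $4\kappa$. □
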